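# Differentially Private Decision Rules for Many Additive Objectives: Error Bounds from Joint Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Privately selecting the best of $N$ candidates for each of $m$ objectives can require error that grows linearly with $m$. We show that this growth can often be avoided when the candidates are decision rules, the objectives are sums over records, and the mechanism may recombine candidates. We introduce the *joint sensitivity* $\Gamma$ of the objectives, a factorization norm evaluated at one feature value at a time.

With $K$ actions, our $\epsilon$-differentially private mechanism PrivTour releases one rule per objective. With probability $1-\beta$, every rule is within $O(\Gamma\log^2(mK)\log(mKN/\beta)/\epsilon)$ of the best candidate for its objective. This bound is independent of the numbers of records and of feature values. Conversely, for every two-action payoff matrix and every $\epsilon\le 1/80$, we give an instance with signed record weights on which the bound is optimal among purely private mechanisms, at constant confidence and up to factors polylogarithmic in $m$.

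As applications, we obtain polylogarithmic error for all trade-offs between true positives and true negatives on overlapping groups, and for classification on all time windows of a stored database. The results are information-theoretic: we do not give an efficient implementation.

## 1 Introduction

A sensitive database rarely serves a single purpose. The same medical records may support a screening rule, a confirmatory rule, and separate versions of both for many patient populations. Differential privacy [3] limits what all these releases together reveal about a patient.

For one objective, the exponential mechanism [2] selects among $N$ candidates with error $O(\log N/\epsilon)$ at unit sensitivity. Farias, Brito, Flynn, Machado and Srivastava [1] formulated the multi-objective version of the problem. They derive the sensitivity of a combined score from the sensitivities of the individual objectives, and they obtain several solutions by selecting repeatedly. This raises a basic question: *how does the unavoidable error depend on the collection of objectives?*

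For selection, the answer is discouraging. Choosing between two constant classifiers on each of $m$ overlapping groups can already require error $\Omega(m/\epsilon)$ (Proposition 6.1). However, the decision tree application in [1] also builds new trees by crossover. An analyst usually needs a rule that performs as well as the best candidate, whether or not it is itself a candidate.

We therefore study the following problem. Each record has a *feature*, which a rule may read, and a *label*, which it may not. Both are private. Given candidate rules $\mathcal R$ and objectives $u_1,\dots,u_m$ that are sums over records, release rules $f_1,\dots,f_m$ with small error
$$\max_{j\in[m]}\Big(\max_{r\in\mathcal R}u_j(x,r)-u_j(x,f_j)\Big). \tag{1}$$

To state our answer, fix one feature value and regard the payoff differences between actions as functions of the label. The joint sensitivity $\Gamma$ is the largest value of a certain factorization norm of these functions, over all feature values. It is at most $1$ for binary accuracy on any collection of groups defined by features. It is of order $m$ when every objective has its own label bit. The objectives may vary arbitrarily from one feature value to another without any further cost.

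Our contributions are the following.

- **A mechanism for additive objectives.** With $K$ actions and $L=\lceil 8\ln(mK)\rceil$, PrivTour is $\epsilon$-differentially private and, with probability $1-\beta$, has error at most
$$\frac{32\,\Gamma L^2}{\epsilon}\ln\frac{2mNL}{\beta}$$
(Theorem 5.4).
- **A local version.** At the price of a factor $8$, the maximum defining $\Gamma$ can be restricted to the features present in the database (Theorem 5.6).
- **A lower bound for every payoff matrix.** For two actions, signed record weights and $\epsilon\le1/80$, every payoff matrix gives an instance on which pure privacy forces error $\Omega(\Gamma\log N/(\epsilon\log^{9/2}m))$ with constant probability (Theorem 6.2).
- **Two applications.** We obtain polylogarithmic error for cost-sensitive binary classification on overlapping groups, and for classification on all time windows of a stored database.

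Section 2 gives definitions and Section 3 discusses earlier work. Sections 4 and 5 present the mechanisms, and Section 6 proves the lower bounds. Sections 7 and 8 contain the applications. Section 9 concludes. Three supporting proofs appear in the appendix.

## 2 Differential Privacy

### 2.1 Basic Definitions

A database $x$ is a finite multiset of records $(z,y)\in\mathcal Z\times\mathcal Y$. The feature set $\mathcal Z$ is finite, and its size never enters our upper bounds. The label set $\mathcal Y$ is arbitrary. Two databases are *neighbors* if one is obtained from the other by adding a record.

**Definition 2.1 (Differential privacy [3]).** A mechanism $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]$ for all neighbors $x,x'$ and all events $E$.

Such a mechanism is $2\epsilon$-DP for replacement of a record, which is the convention in [1]. We use two standard facts [4]. Privacy budgets add under adaptive sequential composition. Running an $\epsilon$-DP mechanism on each part of a fixed partition of the record domain is $\epsilon$-DP.

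### 2.2 Additive Objectives

Let $\mathcal A$ be a set of $K\ge2$ actions. A *rule* is a map $f:\mathcal Z\to\mathcal A$, and $\mathcal R$ is a public set of $N\ge1$ candidate rules. Objective $j\in[m]$ is specified by a public bounded payoff function $g_j:\mathcal Z\times\mathcal A\times\mathcal Y\to\mathbb R$:
$$u_j(x,f)=\sum_{(z,y)\in x}g_j(z,f(z),y).$$
Error always means the unnormalized quantity (1).

### 2.3 Joint Sensitivity

Let $V=(v_1,\dots,v_p)$ be a list of bounded functions on $\mathcal Y$. A *factorization* of $V$ consists of vectors $a_i,b_y$ in some $\mathbb R^D$ with $v_i(y)=\langle a_i,b_y\rangle$. Define
$$\lambda(V)=\inf\ \mathbb E\sup_{y\in\mathcal Y}|\langle\xi,b_y\rangle|,$$
where $\xi$ is a standard Gaussian vector and the infimum is over factorizations with $\|a_i\|_2\le1$ for all $i$. This is the first-moment form of the factorization constant in [10]. Deleting, repeating or negating functions does not increase it.

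**Definition 2.2 (Joint sensitivity).** For $z\in\mathcal Z$, let $V_z$ consist of the functions
$$g_j(z,k,\cdot)-g_j(z,k',\cdot),\qquad j\in[m],\quad k,k'\in\mathcal A.$$
The *global* joint sensitivity is $\Gamma=\max_z\lambda(V_z)$. The *local* joint sensitivity $\Gamma(x)$ is the same maximum over the features occurring in $x$, with $\Gamma(\emptyset)=0$.

If $\lambda(V_z)=0$, all actions have the same payoffs at $z$. We may therefore assume $\Gamma>0$.

**Lemma 2.3.**

1. If $\mathcal Y$ is finite and $V$ has a factorization with $\|a_i\|_2\le A$ and $\|b_y\|_2\le B$, then $\lambda(V)\le AB\sqrt{2\ln(2|\mathcal Y|)}$.
2. If $V$ spans a space of dimension $d$ and $\|v_i\|_\infty\le1$ for all $i$, then $\lambda(V)\le d$.

The proof is in Appendix A.1.

## 3 Related Work

### 3.1 Private Selection with Several Objectives

PrivAgg [1] selects according to a weighted sum and bounds its sensitivity by $\sum_j|w_j|\Delta u_j$. Our mechanism also scores a sum. The difference is that we restrict the joint decisions so that most of a record's contributions cancel.

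Bun, Nissim and Stemmer [5] show that privately learning several concepts, each with its own label, has a cost polynomial in their number. This is the regime of large $\Gamma$. Jain, Raskhodnikova, Sivakumar and Smith [6] prove polynomial lower bounds for selection under continual release.

### 3.2 Linear Queries and Discrepancy

With one feature value and two actions, our problem asks for the signs of linear queries. Nearly optimal mechanisms for releasing linear queries are known from convex geometry [7, 8, 9]. Applying them separately at each feature value makes the error bounds add over $\mathcal Z$. Our theorem replaces this sum by a maximum, at a logarithmic cost in the number of candidates.

Banaszczyk [11] and Dadush, Nikolov, Talwar and Tomczak-Jaegermann [10] show that $\lambda$ approximates hereditary discrepancy within polylogarithmic factors. Our lower bound combines [10] with packing [7] and shattering arguments. Shattering was used for privacy lower bounds by Roth [12].

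### 3.3 Multi-Group Learning and Omniprediction

Overwriting a rule on a group where a candidate performs better is the update of Tosh and Hsu [13] and of Globus-Harris, Kearns and Roth [14]. ShakyPrepend [15] makes such updates privately. Its privacy cost, like that of private multicalibration [16], grows with the number of updates, which leads to unnormalized error bounds polynomial in the database size.

Omniprediction [17] also competes with a class under many losses. Near-optimal non-private sample bounds are known for omniprediction [18, 19, 20] and for multi-group learning [21]. Private isotonic regression [22] attains polylogarithmic error for one loss on an ordered domain. Our elimination of actions in pairs follows the idea of filter trees [23].

To our knowledge, no earlier work gives a bound like Theorem 5.4 for arbitrary candidate rules and additive objectives.

## 4 PrivCross Mechanism

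PrivCross is an exponential mechanism whose base measure is generated by random moves. Its output is nearly optimal against every single move. The error depends on the number of moves and not on the size of the range.

Let $\mathcal C$ be a finite set of configurations, with a starting point $c_0$ and moves $T_1,\dots,T_M:\mathcal C\to\mathcal C$. Let $U(x,c)=\sum_{d\in x}\phi(d,c)$ be a score such that, for some $\Delta>0$,
$$\max_c\phi(d,c)-\min_c\phi(d,c)\le\Delta\quad\text{for every record }d. \tag{2}$$
Draw $t\ge0$ with probability $2^{-t-1}$ and apply $t$ independent uniformly random moves to $c_0$. Let $\pi$ be the law of the result. It does not depend on $x$.

**Definition 4.1 (PrivCross).** PrivCross outputs $c\in\mathcal C$ with probability proportional to $\pi(c)\exp(\epsilon U(x,c)/\Delta)$.

**Theorem 4.2.** PrivCross is $\epsilon$-DP. For every $\beta\in(0,1)$, with probability at least $1-\beta$ its output satisfies
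$$U(x,T_ic)-U(x,c)\le\frac\Delta\epsilon\ln\frac{2M}\beta\qquad\text{for all }i\in[M].$$

*Proof.* Adding a record $d$ multiplies the weight of $c$ by $\exp(\epsilon\phi(d,c)/\Delta)$. By (2), these factors are within a ratio $e^\epsilon$ of each other. The normalizing constant is multiplied by a weighted average of them. This proves privacy.

Conditioned on $t\ge1$, the variable $t-1$ has the original law of $t$. Separating the last move therefore gives, for every function $F\ge0$,
$$\mathbb E_\pi F=\tfrac12F(c_0)+\frac1{2M}\sum_{i=1}^M\mathbb E_\pi[F\circ T_i].$$
Take $F(c)=\exp(\epsilon U(x,c)/\Delta)$. For the output $c$ of the mechanism,
$$\sum_{i=1}^M\mathbb E\,e^{\epsilon(U(x,T_ic)-U(x,c))/\Delta}
=\frac{\sum_i\mathbb E_\pi[F\circ T_i]}{\mathbb E_\pi F}\le2M.$$
Markov's inequality completes the proof. ∎

This already handles objectives that differ only in the group being measured.

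**Corollary 4.3.** Suppose $g_j(z,k,y)=\mathbf 1[z\in G_j]\,g(z,k,y)$, where $G_j\subseteq\mathcal Z$ and $g$ takes values in $[0,1]$. There is an $\epsilon$-DP mechanism that outputs a *single* rule whose error on all $m$ objectives is at most $\ln(2mN/\beta)/\epsilon$ with probability at least $1-\beta$.

*Proof.* Let $\mathcal C$ be the set of all rules, let $U$ be the total payoff under $g$, and take $\Delta=1$. The move $T_{j,r}$ overwrites a rule by $r$ on $G_j$. Its gain at $f$ is exactly $u_j(x,r)-u_j(x,f)$. ∎

## 5 PrivTour Mechanism

Conflicting objectives need different rules. We could apply PrivCross to tuples $(f_1,\dots,f_m)$ with score $\sum_ju_j(x,f_j)$, but this score can have sensitivity of order $m$.

PrivTour restricts the decisions at each feature to a *balanced set*, on which the sum has sensitivity $O(\Gamma)$. The restriction blocks some moves, so Theorem 4.2 certifies only some decisions. We construct the set so that a constant fraction of the decisions is certified wherever the mechanism lands. We then keep those decisions and repeat on the rest.

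### 5.1 Balanced Sets

For $\omega\in\{0,1\}^p$, let $\omega^{\oplus i}$ denote $\omega$ with coordinate $i$ flipped.

**Lemma 5.1 (Balanced sets).** Suppose $p\ge1$, $\gamma>0$ and $\lambda(v_1,\dots,v_p)\le\gamma$. There is a nonempty $\Omega\subseteq\{0,1\}^p$ such that:

1. $\big\|\sum_i(\omega_i-\omega_i')v_i\big\|_\infty\le32\gamma$ for all $\omega,\omega'\in\Omega$;
2. every $\omega\in\Omega$ has at least $p/4$ coordinates $i$ with $\omega^{\oplus i}\in\Omega$.

*Proof.* Choose a factorization with $\|a_i\|_2\le1$ whose seminorm $\|s\|_*=\sup_y|\langle s,b_y\rangle|$ satisfies $\mathbb E\|\xi\|_*\le1.2\gamma$. Let $\psi$ be the density of $2\xi$, and truncate it:
$$\varphi(s)=\psi(s)\,\mathbf 1[\|s\|_*\le16\gamma].$$
Markov's inequality gives $\int(\psi-\varphi)\le0.15$. The total variation distance between $\psi$ and its translate by $a_i$ is at most $1/(2\sqrt{2\pi})<0.2$. Hence
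$$\int\min\{\varphi(s),\varphi(s+a_i)\}\,ds>1-0.2-2(0.15)=\tfrac12. \tag{3}$$

For $s\in\mathbb R^D$ and $t>0$, define
$$\Omega_{s,t}=\Big\{\omega\in\{0,1\}^p:\ \varphi\big(s+\textstyle\sum_i\omega_ia_i\big)>t\Big\}.$$
Each member satisfies $\|s+\sum_i\omega_ia_i\|_*\le16\gamma$. By the triangle inequality, every subset of $\Omega_{s,t}$ has property 1.

Let $e(\Omega)$ count the hypercube edges with both ends in $\Omega$. A fixed vertex lies in $\Omega_{s,t}$ for a set of pairs $(s,t)$ of Lebesgue measure $\int\varphi\le1$. By (3), both ends of a fixed edge do so for a set of measure greater than $1/2$. The cube has $2^p$ vertices and $p2^{p-1}$ edges, so
$$\iint\Big(e(\Omega_{s,t})-\frac p4|\Omega_{s,t}|\Big)\,ds\,dt>0.$$

Thus some $\Omega=\Omega_{s,t}$ satisfies $e(\Omega)>\frac p4|\Omega|$. Deleting a vertex of degree less than $p/4$ preserves this strict inequality. Repeated deletion therefore ends at a nonempty set with property 2. ∎

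**Example 5.2.** Suppose all $v_i$ equal one function $v$. We can take the vectors with $\lfloor p/2\rfloor$ or $\lfloor p/2\rfloor+1$ ones. Each has at least $p/2$ neighbors in this set. On it, $\sum_i\omega_iv_i(y)$ varies by $|v(y)|$, compared with $p|v(y)|$ on the whole cube.

### 5.2 Global Version

**Definition 5.3 (Global PrivTour).** The inputs are $x$, $\epsilon$ and a number $\gamma\ge\Gamma$. Put $L=\lceil8\ln(mK)\rceil$.

The mechanism maintains a set $S_j(z)$ of surviving actions for each objective and feature. It also maintains a *proxy* rule $h_{j,r}$ for each objective and candidate. Initially,
$$S_j(z)=\{r(z):r\in\mathcal R\},\qquad h_{j,r}=r.$$
It performs the following round $L$ times. All arbitrary choices follow a fixed convention and use only the outputs of earlier rounds.

1. **Pair.** Form $\lfloor|S_j(z)|/2\rfloor$ disjoint pairs in each $S_j(z)$. A pair $k_0,k_1$ gives a *match* $i=(j,k_0,k_1)$ at $z$, with
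$$v_{z,i}=g_j(z,k_1,\cdot)-g_j(z,k_0,\cdot).$$
Let $p_z$ be the number of matches at $z$, over all objectives.

2. **Restrict.** Apply Lemma 5.1 to the functions $v_{z,i}$ to obtain $\Omega_z\subseteq\{0,1\}^{p_z}$. If $p_z=0$, let $\Omega_z$ contain only the empty vector. A configuration is an element $\omega\in\prod_z\Omega_z$. The *winner* of match $i$ is $k_{\omega_{z,i}}$, and the other action is the *loser*. The match is *settled* if $\omega_z^{\oplus i}\in\Omega_z$.

3. **Sample.** Define the move $T_{j,r}$ as follows. At every $z$ where $h_{j,r}(z)$ is the loser of a settled match of objective $j$, flip that match. Run PrivCross with these $mN$ moves, any starting configuration, budget $\epsilon/L$, range bound $\Delta=32\gamma$, and score
$$U(x,\omega)=\sum_{(z,y)\in x}\ \sum_i\omega_{z,i}\,v_{z,i}(y).$$

4. **Eliminate.** For each settled match in the sampled configuration, delete its loser from the corresponding $S_j(z)$. Whenever this deletes an action $h_{j,r}(z)$, replace that value by the winner of the match.

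Finally, output the rules $f_j$, where $f_j(z)$ is the only element of $S_j(z)$.

An action belongs to at most one match of objective $j$ at $z$. Each move therefore flips at most one coordinate of each $\omega_z$, and its result is again a configuration. For the same reason, a winner is never deleted in its own round, so $h_{j,r}(z)\in S_j(z)$ holds throughout.

### 5.3 Privacy and Accuracy Analysis

**Theorem 5.4.** For any additive objectives and any $\gamma\ge\Gamma$, global PrivTour is well defined and $\epsilon$-DP. For every database and every $\beta\in(0,1)$, with probability at least $1-\beta$ its error is at most
$$\frac{32\,\gamma L^2}{\epsilon}\ln\frac{2mNL}{\beta}.$$

*Proof.* **Termination.** Fix $z$ and let $W_z=\sum_j(|S_j(z)|-1)$. Initially $W_z<mK$, and in every round $p_z\ge W_z/2$. By property 2 of Lemma 5.1, every configuration settles at least $p_z/4$ matches at $z$. Each round thus multiplies $W_z$ by at most $7/8$.

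After $L$ rounds, $W_z<mKe^{-L/8}\le1$. Every $S_j(z)$ is then a singleton, and consequently $h_{j,r}=f_j$ for every $r$.

**Privacy.** The database is accessed only in step 3. By property 1 of Lemma 5.1, the score satisfies (2) with $\Delta=32\gamma$. Theorem 4.2 and sequential composition give $\epsilon$-DP.

**Accuracy.** Consider a round with output $\omega$, and let $h_{j,r}$ and $h'_{j,r}$ be a proxy before and after the round. They differ exactly at the features where $T_{j,r}$ flips a match. At such a feature, $h_{j,r}$ takes the loser and $h'_{j,r}$ takes the winner. The flip changes each record's contribution to $U$ by the loser's payoff minus the winner's payoff. Therefore
$$u_j(x,h_{j,r})-u_j(x,h'_{j,r})=U(x,T_{j,r}\omega)-U(x,\omega). \tag{4}$$

Condition on the earlier rounds. By Theorem 4.2, with probability at least $1-\beta/L$, the right side of (4) is at most $(32\gamma L/\epsilon)\ln(2mNL/\beta)$ for all $j$ and $r$. Take a union bound over the rounds and sum (4). The left sides telescope to $u_j(x,r)-u_j(x,f_j)$. ∎

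### 5.4 Local Version

A few feature values may make $\Gamma$ large even when they are absent from the data. They need not affect the error.

**Definition 5.5 (Local PrivTour).** For each integer $b$, let $\mathcal Z_b=\{z:2^{b-1}<\lambda(V_z)\le2^b\}$. On every nonempty $\mathcal Z_b$, run global PrivTour with budget $\epsilon$ and $\gamma=2^b$, using only the records with features in $\mathcal Z_b$. Join the resulting rules. Where $\lambda(V_z)=0$, follow a fixed candidate.

**Theorem 5.6.** Local PrivTour is $\epsilon$-DP. With probability at least $1-\beta$, its error on $x$ is at most
$$\frac{256\,\Gamma(x)L^2}{\epsilon}\ln\frac{2mNL}{\beta}.$$

*Proof.* The partition is public, which gives privacy. Parts containing no records contribute no error, and neither do features with $\lambda(V_z)=0$. So assume $\Gamma(x)>0$, and let $b^*$ be the largest index of a part containing a record. Then $2^{b^*}<2\Gamma(x)$.

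Write $\ell=\ln(2mNL/\beta)$ and note that $\ell\ge2\ln2$. Apply Theorem 5.4 to $\mathcal Z_{b^*-i}$ with failure probability $\beta2^{-i-1}$, for each $i\ge0$. The total error is at most
$$\frac{32L^2}{\epsilon}\sum_{i\ge0}2^{b^*-i}\big(\ell+(i+1)\ln2\big)
=\frac{32L^2\,2^{b^*}}{\epsilon}(2\ell+4\ln2)
\le\frac{256\,\Gamma(x)L^2\ell}{\epsilon}.\qquad∎$$

The guarantee also transfers to unseen data.

**Corollary 5.7.** Suppose payoffs lie in $[0,1]$ and $x$ consists of $n$ independent records from a distribution $P$. Let $\bar u_j$ denote expected payoff under $P$, and let $\alpha$ be the bound of Theorem 5.4. With probability at least $1-3\beta$, the output of global PrivTour satisfies, for all $j$,
$$\bar u_j(f_j)\ge\max_{r\in\mathcal R}\bar u_j(r)-\frac\alpha n-(e^{2\epsilon}-1)-\sqrt{\frac{2\ln(m/\beta)}n}.$$

The proof is in Appendix A.2.

## 6 Lower Bounds

### 6.1 Selection Is Insufficient

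A standard packing argument shows why we allow outputs outside $\mathcal R$.

**Proposition 6.1.** There are $m$ binary group accuracy objectives with $\Gamma\le1$, and two candidates, for which the following holds. Let $s<(m-1)\ln2/(2\epsilon)$ be a positive integer. Every $\epsilon$-DP mechanism that names a candidate for each objective has error at least $s$, with probability greater than $1/2$, on some database of $3s$ records.

*Proof.* Take $\mathcal Z=\{0,1\}^m\cup\{*\}$, labels $\pm1$, and the two constant classifiers. Group $j$ consists of $*$ and the vectors with $j$th coordinate $1$. Lemma 2.3(2) gives $\Gamma\le1$.

Let $x_v$ contain $2s$ copies of $(v,+1)$ and $s$ copies of $(*,-1)$. On group $j$, the two candidates score $2sv_j$ and $s$. An output with error below $s$ therefore determines $v$.

Suppose this happens with probability at least $1/2$ for every $v$. On the database containing only the $s$ negative records, these $2^m$ disjoint events then each have probability at least $e^{-2s\epsilon}/2$. This contradicts the bound on $s$. ∎

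### 6.2 Joint Sensitivity Is Necessary

Let $V=(v_1,\dots,v_m)$ be any list of functions on a finite set $\mathcal Y_0$, not all zero. For $N\ge2$, define an instance as follows.

- There are $q=\lfloor\log_2N\rfloor$ features and two actions, $0$ and $1$. All $2^q\le N$ rules are candidates.
- A label is a pair $(y,w)\in\mathcal Y_0\times[-1,1]$.
- Under objective $j$, action $1$ pays $w\,v_j(y)$ and action $0$ pays nothing.

This instance has $\Gamma=\lambda(V)$. Indeed, a factorization of $V$ extends by $b_{(y,w)}=wb_y$, and restricting to $w=1$ gives the reverse inequality.

**Theorem 6.2.** There is an absolute constant $c>0$ such that the following holds for all $m,N\ge2$ and $\epsilon\le1/80$. On the instance above, every $\epsilon$-DP mechanism that outputs one rule per objective has error at least
$$\frac{c\,\Gamma\log N}{\epsilon\log^{9/2}m}$$
with probability at least $1/20$, on some database of at most $qm/(20\epsilon)$ records.

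For a small constant $\beta$, Theorems 5.4 and 6.2 thus differ by a factor $O(\log^{15/2}m)$. The proof uses the following lemma, which Appendix A.3 derives from published results in convex geometry. For $S\subseteq[m]$, write
$$P_S=\operatorname{conv}\{\pm(v_j(y))_{j\in S}:y\in\mathcal Y_0\}.$$

**Lemma 6.3.** There are a nonempty $S\subseteq[m]$ and $\tau>0$ such that:

1. $|S|\tau\ge c'\lambda(V)/\log^{9/2}m$, for an absolute constant $c'>0$;
2. for every $\sigma\in\{\pm1\}^S$, some $p^\sigma\in P_S$ satisfies $\sigma_jp_j^\sigma\ge\tau$ for all $j\in S$.

*Proof of Theorem 6.2.* Let $k=|S|$ and $B=k/(40\epsilon)$. By Carathéodory's theorem, we can write $p^\sigma=\sum_yc_y(v_j(y))_{j\in S}$ with $\sum_y|c_y|\le1$ and at most $k+1$ nonzero coefficients. Split each $Bc_y$ into $\lceil B|c_y|\rceil$ weights in $[-1,1]$. This represents $Bp^\sigma$ as the total payoff vector of at most
$$B+k+1\le\frac{k}{20\epsilon}$$
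records.

Choose independent uniform sign vectors $\sigma^1,\dots,\sigma^q$. At feature $z$, place the records representing $Bp^{\sigma^z}$. For $j\in S$, the optimal action at $z$ is determined by $\sigma_j^z$, and the other action loses at least $B\tau$. An output with error below $B\tau q/4$ must therefore get more than three quarters of these $qk$ signs right.

The output on the empty database is independent of the signs. By Hoeffding's inequality, it gets that many right with probability at most $e^{-qk/8}$. Our database has at most $qk/(20\epsilon)$ records, so privacy increases this probability by a factor of at most $e^{qk/20}$. The average success probability is thus at most $e^{-3qk/40}<19/20$.

Hence some choice of signs forces error at least $B\tau q/4=k\tau q/(160\epsilon)$ with probability at least $1/20$. Part 1 of Lemma 6.3 completes the proof. ∎

## 7 Application 1: Cost-Sensitive Classification on Overlapping Groups

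### 7.1 Problem Statement

The decision tree application of [1] trades true positives against true negatives. We consider this trade-off on every group in a public family $\mathcal G$ of subsets of $\mathcal Z$.

Labels and actions are binary, and $\mathcal R$ is any finite class, such as a class of decision trees. Let $n\ge2$ be a public bound on the database size. For $G\in\mathcal G$ and $t\in[0,1]$, define
$$u_{G,t}(x,f)=t\,TP_G(x,f)+(1-t)\,TN_G(x,f),$$
where $TP_G$ and $TN_G$ count true positives and true negatives within $G$.

### 7.2 Sensitivity Analysis and Guarantee

At each feature, a payoff difference is either zero or $\pm(t-1,t)$. Its Euclidean norm is at most $1$, so Lemma 2.3(1) gives $\Gamma\le2$.

**Corollary 7.1.** An $\epsilon$-DP mechanism releases rules $f_{G,t}$ for all $G\in\mathcal G$ and $t\in[0,1]$ that, with probability at least $1-\beta$, all have error at most
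$$\alpha=O\!\left(\frac{\log^2(n|\mathcal G|)\,\log(nN|\mathcal G|/\beta)}{\epsilon}\right).$$
On this event, for every $G$ and every $r\in\mathcal R$, some mixture of two released rules has expected $TP_G$ and $TN_G$ each at least that of $r$ minus $\alpha$.

*Proof.* Apply Theorem 5.4 with $t\in\{0,1/n,\dots,1\}$. For any other $t$, use the nearest grid point. This changes each utility by at most $1/2$, so it adds at most $1$ to the error.

For the second claim, fix $G$ and let $Q$ be the convex hull of the pairs $(TP_G,TN_G)$ of the released rules. Suppose no point of $Q$ is coordinatewise at least $(TP_G(x,r)-\alpha,\,TN_G(x,r)-\alpha)$. Then a vector $(t,1-t)$ with $t\in[0,1]$ strictly separates that point from $Q$, contradicting the first claim. Finally, every point of $Q$ lies below a boundary point, which is a mixture of at most two vertices. ∎

One release therefore approximately dominates the whole Pareto front of $\mathcal R$ in every group. The mixture in the second claim may depend on $x$ and is not part of the release.

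## 8 Application 2: Classification on All Time Windows

### 8.1 Problem Statement

Now a label is a pair $(c,t)$, where $c\in[K]$ is a class and $t\in[T]$ is a time stamp, with $T\ge2$. A rule predicts the class from the feature alone. For each $G\in\mathcal G$ and each interval $I\subseteq[T]$, the objective counts correct predictions on records with $z\in G$ and $t\in I$. Corollary 4.3 does not apply, because a rule cannot see which windows contain a record.

### 8.2 Sensitivity Analysis and Guarantee

**Corollary 8.1.** Given the whole database, an $\epsilon$-DP mechanism releases a rule for every group and every window such that, with probability at least $1-\beta$, the error is
$$O\!\left(\frac{\log^{7/2}(KT|\mathcal G|)\,\log(KTN|\mathcal G|/\beta)}{\epsilon}\right).$$

*Proof.* We use the dyadic decomposition familiar from private counting [24]. Let $\ell=\lceil\log_2T\rceil+1$, and index coordinates by pairs of a class and a dyadic interval. Let $b_{(c,t)}$ indicate the $\ell$ pairs with class $c$ whose interval contains $t$.

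Every window is a disjoint union of at most $2\ell$ dyadic intervals. A payoff difference is therefore $\langle a,b_{(c,t)}\rangle$ for a vector $a$ with at most $4\ell$ nonzero entries, each $\pm1$. Lemma 2.3(1) gives $\Gamma\le2\ell\sqrt{2\ln(2KT)}$. Apply Theorem 5.4 with $m\le|\mathcal G|T^2$. ∎

This is an offline result. It does not provide a continual release algorithm.

## 9 Conclusion

For additive objectives, recombining candidates reduces the error of private multi-objective optimization to $\Gamma\log N/\epsilon$, up to factors polylogarithmic in the numbers of objectives and actions. The parameter $\Gamma$ is determined one feature value at a time. The instances of Theorem 6.2 show that, under pure privacy, this dependence is nearly optimal for every two-action payoff matrix with signed weights.

Three questions remain open. The first is whether the guarantee can be attained efficiently. The second is the optimal parameter under approximate differential privacy, which our lower bound does not cover. The third is whether a similar result holds for non-additive objectives, such as the egocentric density used in [1].

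## A Proofs

### A.1 Proof of Lemma 2.3

For part 1, replace $a_i,b_y$ by $a_i/A,\,Ab_y$. The expected maximum of $2|\mathcal Y|$ centered Gaussians, each with standard deviation at most $AB$, is at most $AB\sqrt{2\ln(2|\mathcal Y|)}$.

For part 2, John's theorem gives a linear bijection $J$ from $\mathbb R^d$ to the span of $V$ with $\|s\|_2\le\|Js\|_\infty\le\sqrt d\,\|s\|_2$. Set $a_i=J^{-1}v_i$, and define $b_y$ by $\langle s,b_y\rangle=(Js)(y)$. Then $\|a_i\|_2\le1$ and $\mathbb E\|J\xi\|_\infty\le\sqrt d\,\mathbb E\|\xi\|_2\le d$. ∎

### A.2 Proof of Corollary 5.7

We use the posterior argument of [25]. The mechanism is $2\epsilon$-DP under replacement. By Bayes' rule, conditioned on the output and on the first $i-1$ records, the $i$th record has density at most $e^{2\epsilon}$ with respect to $P$. Its conditional expected payoff under $f_j$ is therefore at most $\bar u_j(f_j)+e^{2\epsilon}-1$.

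Put $\rho=\sqrt{\ln(m/\beta)/(2n)}$. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-\beta$,
$$u_j(x,f_j)/n\le\bar u_j(f_j)+e^{2\epsilon}-1+\rho\qquad\text{for all }j.$$
Let $r_j$ maximize $\bar u_j$ over $\mathcal R$. By Hoeffding's inequality, with probability at least $1-\beta$ we have $u_j(x,r_j)/n\ge\bar u_j(r_j)-\rho$ for all $j$. Combine these two events with Theorem 5.4. ∎

### A.3 Proof of Lemma 6.3

By scaling, assume $\max_{j,y}|v_j(y)|=1$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The polar of $P_I$ is
$$P_I^\circ=\Big\{s\in\mathbb R^I:\big\|\textstyle\sum_{j\in I}s_jv_j\big\|_\infty\le1\Big\}.$$
Define the hereditary discrepancy and the volume bound by
$$H=\max_{I\subseteq[m]}\ \min_{\sigma\in\{\pm1\}^I}\Big\|\sum_{j\in I}\sigma_jv_j\Big\|_\infty,
\qquad
\nu=\max_{\emptyset\ne I\subseteq[m]}\operatorname{vol}(P_I^\circ)^{-1/|I|},$$
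where an infinite volume contributes zero. We use three published results.

**(i) Dadush, Nikolov, Talwar and Tomczak-Jaegermann [10].** For vectors in a normed space of dimension at most $m$, where $m\ge2$, the factorization constant is at most $C\log^{5/2}m$ times the hereditary discrepancy. The hereditary discrepancy is at most $C\log m$ times the volume bound. Their constant uses the second Gaussian moment, so it is at least ours. Applied to the span of $V$ with the supremum norm, this gives
$$\lambda(V)\le CH\log^{5/2}m,\qquad H\le C\nu\log m.$$

**(ii) Bourgain and Milman [26].** Every symmetric convex body $P\subset\mathbb R^l$ satisfies $\operatorname{vol}(P)\operatorname{vol}(P^\circ)\ge(c/l)^l$.

**(iii) Mendelson and Vershynin [27].** Say that $P\subseteq[-1,1]^l$ *$s$-shatters* a coordinate set $S$ if there is $h\in\mathbb R^S$ with the following property: for every $S'\subseteq S$, some $p\in P$ has $p_j\ge h_j+s$ on $S'$ and $p_j\le h_j$ on $S\setminus S'$. Let $k$ be the largest size of a $ct$-shattered set, where $0<t<1$. Then $P$ can be covered by $(2/t)^{Ck}$ Euclidean balls of radius $t\sqrt l$.

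Let $I$ attain $\nu$, and put $l=|I|$. A singleton containing a function of norm $1$ shows that $\nu\ge1/2$. In particular, $P_I$ has full dimension. Set $t=\operatorname{vol}(P_I)^{1/l}/10$. By (ii) and the inclusion $P_I\subseteq[-1,1]^l$,
$$\frac{c}{m}\le\frac{c\,\nu}{l}\le t\le\frac15.$$

A Euclidean ball of radius $t\sqrt l$ has volume at most $(\sqrt{2\pi e}\,t)^l\le(5t)^l$. Covering $P_I$ therefore requires at least $2^l$ such balls. By (iii), $P_I$ $ct$-shatters a nonempty set $S$ with
$$|S|\ge\frac{c\,l}{\log(2/t)}\ge\frac{c\,l}{\log m}.$$

Let $\tau$ be half the shattering width. Given $\sigma\in\{\pm1\}^S$, take shattering witnesses $p$ for $\{j:\sigma_j=1\}$ and $p'$ for its complement in $S$. Symmetry and convexity give $(p-p')/2\in P_I$. Its projection $p^\sigma\in P_S$ satisfies $\sigma_jp^\sigma_j\ge\tau$ for every $j\in S$. Finally, by (i),
$$|S|\tau\ge\frac{c\,lt}{\log m}\ge\frac{c\,\nu}{\log m}\ge\frac{c\,\lambda(V)}{\log^{9/2}m}.\qquad∎$$
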